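\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rlp}{\mathbb{R}_{>0}}
\newcommand{\Rlo}{\mathbb{R}_{\geq 0}}
\newcommand{\Zo}{\mathbb{Z}_{\geq 0}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HI}{\mathcal{H}_I}
\newcommand{\OI}{\mathcal{O}_I}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\SGN}{SGN}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{\LARGE\bf Rhythmic neuromorphic control of a linearized pendulum:\\ A short proof of exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pendulum driven by spikes is a basic test case for rhythmic neuromorphic control. Petri, Postoyan and Heemels studied a hybrid model in which the pendulum is linearized and underdamped, and receives a Dirac pulse of fixed amplitude at each passage through its resting position. They showed that, outside the states of rest, this model has a unique hybrid limit cycle, which is uniformly exponentially stable. In this paper, we give a short and elementary proof of these results. In suitable polar coordinates the angle is a timer, while the radial gap between the state and a fixed logarithmic spiral obeys a scalar linear equation that the spikes do not affect. Existence and uniqueness follow at once, and stability follows by comparing a circular arc with its chord. For the same model and initial conditions, the proof also replaces the class-$\Kinf$ gain of the original estimate by an explicit linear gain and gives the optimal decay rate.
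\end{abstract}

\section{Introduction}

Neuromorphic controllers act on a plant through brief events, which makes them natural candidates for generating rhythmic motion. The pendulum driven by bursting neurons in \cite{schmetterling} has become a common example on which to develop their analysis. It has been studied with describing functions in \cite{medvedeva} and, as reported in \cite{wu}, with Poincar\'e maps in \cite{medvedeva2}, leading to conditions for local asymptotic stability. Local orbital stability of a rotating motion is characterized in \cite{wu} for a nonlinear model that retains the phase of the neurons. A non-local guarantee is due to Petri, Postoyan and Heemels \cite{petri}. For the linearized underdamped pendulum with Dirac pulses of fixed amplitude, they prove that there is a unique hybrid limit cycle outside the states of rest, and that it is uniformly exponentially stable on this whole set. The objective of the present work is to obtain these results, \cite[Theorems 1--3]{petri}, by a simpler argument.

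The existence of an attractive oscillation for a damped linear oscillator with constant velocity increments goes back to the theory of clocks \cite[Chapter III]{andronov}, where it is deduced from an affine return map. The more delicate part of \cite{petri} is the uniform estimate, which bounds the distance to the cycle at all hybrid times in terms of its initial value. To our knowledge, the only proof of this estimate is the one in \cite{petri}. It constructs, for each solution, a periodic solution with the same jump times. It then bounds the initial error between the two using the continuity of a time-to-impact function \cite{grizzle} and a result on comparison functions.

We work instead with a single explicit scalar function of the state. After recalling the problem (Section~\ref{sect:problem}) and its hybrid model (Section~\ref{sect:model}), we construct a function $w$ that satisfies $\dot w=-\frac{\alpha}{2}w$ on flows, where $\alpha$ is the damping, and $w^+=w$ at jumps. Its zero set is the limit cycle, and $|w|$ lies between two constant multiples of the distance to this set. The three theorems follow, with a linear gain and the optimal rate (Section~\ref{sect:main}). We then evaluate the constants on an example (Section~\ref{sect:numerical}), compare the proofs (Section~\ref{sect:discussion}) and conclude (Section~\ref{sect:conclusion}).

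Several ideas used here are borrowed. The change of variables that turns damped oscillations into logarithmic spirals is classical, see, e.g., \cite{andronov}. The observation that the pulses cancel between synchronized solutions comes from \cite{petri}, and $w$ is a scalar version of the error considered there. The function $w$ is also an amplitude, or isostable, coordinate as in \cite{mauroy}; see \cite{katayama} for hybrid systems. These two works start from a cycle known to be stable, whereas we write the coordinate down in order to prove stability. Finally, a related approach is taken in \cite{bisoffi}, where an energy balance provides a Lyapunov function for an oscillator with position resets. None of the results in these references is needed in our proofs.

\section{Preliminaries}\label{sect:prelim}

We write $\Rlo$, $\Rlp$ and $\Zo$ for the non-negative reals, the positive reals and the non-negative integers. The imaginary unit is $\mathrm{i}$, and $\bar\lambda$ is the conjugate of $\lambda\in\mathbb{C}$. Both the Euclidean norm and the modulus are written $|\cdot|$, and $|x|_{\mathcal{A}}:=\inf_{y\in\mathcal{A}}|x-y|$. The class $\Kinf$ consists of the increasing homeomorphisms of $\Rlo$. For $v\in\R$, we set $\SGN(v):=\{s\in\{-1,1\}:sv\geq0\}$.

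Hybrid systems are understood as in \cite[Chapter 2]{goebel}. Consider
\begin{equation}\label{eq:H}
\dot x=f(x)\quad x\in\mathcal{C},\qquad x^+\in G(x)\quad x\in\mathcal{D},
\end{equation}
with $\mathcal{C}$ closed. A \emph{solution} $x$ starts in $\mathcal{C}\cup\mathcal{D}$ and is defined on a hybrid time domain $\dom x\subset\Rlo\times\Zo$, whose elements $(t,j)$ record the elapsed time and the number of jumps. On each interval of positive length where $j$ is constant, it is locally absolutely continuous, lies in $\mathcal{C}$ and satisfies $\dot x=f(x)$ almost everywhere. If $(t,j),(t,j+1)\in\dom x$, then $x(t,j)\in\mathcal{D}$ and $x(t,j+1)\in G(x(t,j))$. Solutions with no proper extension are called \emph{maximal}. Those with an unbounded domain are called \emph{complete}, and they are necessarily maximal.

\section{Problem statement}\label{sect:problem}

Let $q_1$ and $q_2$ be the angle and the angular velocity of the pendulum, and let $q:=(q_1,q_2)\in\R^2$. As in \cite{petri}, the motion between spikes is given by the linearized equations
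\begin{equation}
\dot q_1=q_2,\qquad \dot q_2=-q_1-\alpha q_2 .
\end{equation}
Each time $q_1$ passes through zero, a spike increases the speed by $I$ in the direction of motion. Throughout the paper, the damping $\alpha\in(0,2)$ and the pulse amplitude $I\in\Rlp$ are arbitrary and fixed. Our goal is to show that, unless it starts at rest, the pendulum approaches one and the same oscillation, and to quantify this convergence uniformly in the initial state.

\section{Hybrid model of closed-loop system}\label{sect:model}

We recall here the model and the two notions from \cite{petri} that are needed to state the results.

\subsection{Hybrid model}

A logic variable $\sigma$ records on which side the pendulum swings, so that the state is $x:=(q_1,q_2,\sigma)\in\X:=\R^2\times\{-1,1\}$. System $\HI$ is \eqref{eq:H} with
\begin{equation}\label{eq:data}
\begin{aligned}
\mathcal{C}&:=\{x\in\X:\sigma q_1\geq0\},\\
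\mathcal{D}&:=\{x\in\X:q_1=0,\ \sigma q_2\leq0\},\\
f(x)&:=(q_2,\,-q_1-\alpha q_2,\,0),\\
G(x)&:=\{(0,\,q_2+Is,\,s):s\in\SGN(q_2)\}.
\end{aligned}
\end{equation}
Note that $\mathcal{D}\subset\mathcal{C}$. A solution starting with $q=0$ may stay at rest forever, so the initial states of interest form the set
\begin{equation}
\X_0:=\{x\in\mathcal{C}:q\neq0\}.
\end{equation}

\subsection{Hybrid limit cycles}

\begin{defn}\label{def:cycle}
Let $(T,N)\in\Rlo\times\Zo$ with $T+N>0$. A complete solution $x$ to $\HI$ is \emph{$(T,N)$-periodic} if every $(t,j)\in\dom x$ satisfies $(t+T,j+N)\in\dom x$ and $x(t+T,j+N)=x(t,j)$. The range of such a solution is a \emph{hybrid limit cycle}.
\end{defn}

\begin{defn}\label{def:stab}
A hybrid limit cycle $\mathcal{O}$ of $\HI$ is \emph{uniformly exponentially stable on $\X_0$} if there are $\kappa\in\Kinf$ and $\gamma\in\Rlp$ such that, for every solution $x$ starting in $\X_0$ and every $(t,j)\in\dom x$,
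\begin{enumerate}
\item[(i)] $x(t,j)\in\X_0$, i.e., $\X_0$ is forward invariant;
\item[(ii)] $|x(t,j)|_{\mathcal{O}}\leq e^{-\gamma(t+j)}\kappa(|x(0,0)|_{\mathcal{O}})$.
\end{enumerate}
\end{defn}

\section{Existence and stability of a hybrid limit cycle}\label{sect:main}

We first write $\HI$ in polar coordinates, which also shows that $\X_0$ is forward invariant (Section~\ref{sub:polar}). We then introduce $w$ and solve the system (Section~\ref{sub:solution}). Existence and uniqueness of the cycle are read off from this solution (Section~\ref{sub:existence}). Stability requires one more step, namely the comparison of $|w|$ with the distance to the cycle (Section~\ref{sub:stability}).

\subsection{Polar coordinates on $\X_0$}\label{sub:polar}

Let $a:=-\frac{\alpha}{2}$, $b:=\sqrt{1-a^2}>0$ and $\lambda:=a+\mathrm{i}b$, so that $\lambda+\bar\lambda=-\alpha$ and $\lambda\bar\lambda=1$. The real-linear map $\ell(q):=q_2-\bar\lambda q_1$ satisfies $|\ell(q)|^2=q_1^2+\alpha q_1q_2+q_2^2$. Hence
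\begin{equation}\label{eq:norm}
m|q|\leq|\ell(q)|\leq\sqrt2\,|q|,\qquad m:=\sqrt{1-\alpha/2},
\end{equation}
and $\ell$ is a bijection from $\R^2$ to $\mathbb{C}$. Define
\begin{equation}
z:=\sigma\ell(q)=\sigma(q_2-aq_1)+\mathrm{i}b\sigma q_1 .
\end{equation}
Then $x\in\mathcal{C}$ means that $\operatorname{Im}z\geq0$, and $x\in\mathcal{D}$ means that $z$ is real and non-positive. Writing $z=re^{\mathrm{i}\theta}$ identifies $\X_0$ with the set of all $(r,\theta,\sigma)\in\Rlp\times[0,\pi]\times\{-1,1\}$. The next proposition gives the dynamics in these coordinates.

\begin{prop}\label{prop:polar}
The set $\X_0$ is forward invariant, and on this set $\HI$ is equivalent to
\begin{equation}\label{eq:polar}
\begin{aligned}
(\dot r,\dot\theta,\dot\sigma)&=(ar,\,b,\,0) &&\theta\in[0,\pi],\\
(r^+,\theta^+,\sigma^+)&=(r+I,\,0,\,-\sigma) &&\theta=\pi .
\end{aligned}
\end{equation}
\end{prop}

\noindent\textbf{Proof:} On flows,
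\[
\dot z=\sigma(-q_1-\alpha q_2-\bar\lambda q_2)=\sigma(\lambda q_2-q_1)=\lambda z .
\]
On $\mathcal{D}\cap\X_0$ we have $z=\sigma q_2<0$, so $\SGN(q_2)=\{-\sigma\}$. The jump therefore gives $\sigma^+=-\sigma$ and $z^+=-\sigma(q_2-I\sigma)=|z|+I$. Neither a flow nor a jump can bring a non-zero $z$ to zero or leave $\mathcal{C}$, so $\X_0$ is forward invariant. Substituting $z=re^{\mathrm{i}\theta}$ gives \eqref{eq:polar}. \hfill$\blacksquare$

\subsection{Solution expression}\label{sub:solution}

We measure $r$ from the spiral that loses exactly $I$ in radius over half a turn. For $\theta\in[0,\pi]$, let
\begin{equation}
\varrho(\theta):=Re^{-k\theta},\qquad k:=\frac{\alpha}{2b},\qquad R:=\frac{I}{1-e^{-k\pi}},
\end{equation}
so that $b\frac{d\varrho}{d\theta}=a\varrho$ and $\varrho(0)=\varrho(\pi)+I$. We define on $\X_0$
\begin{equation}
w:=r-\varrho(\theta).
\end{equation}

\begin{prop}\label{prop:solution}
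Let $x_0\in\X_0$, and let $\theta_0,\sigma_0,w_0$ be the values of $\theta,\sigma,w$ at $x_0$. The solutions from $x_0$ are the restrictions of a single complete solution, along which
\begin{equation}\label{eq:solution}
\theta=\theta_0+bt-\pi j,\quad \sigma=(-1)^j\sigma_0,\quad w=e^{at}w_0 .
\end{equation}
Its domain consists of all $(t,j)\in\Rlo\times\Zo$ such that $\theta_0+bt-\pi j\in[0,\pi]$.
\end{prop}

\noindent\textbf{Proof:} In \eqref{eq:polar}, $\theta$ is a timer: it must grow at rate $b$ until it reaches $\pi$, and must then be reset to $0$. The equations for $r$ and $\sigma$ have a unique solution along this timer, with $r>0$. This gives all the claims but the formula for $w$. The latter holds because, on flows and at jumps respectively,
\begin{align*}
\dot w&=ar-a\varrho(\theta)=aw,\\
w^+&=r+I-\varrho(0)=r-\varrho(\pi)=w. \tag*{$\blacksquare$}
\end{align*}

\subsection{Existence and uniqueness of hybrid limit cycle}\label{sub:existence}

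The next two theorems, which correspond to \cite[Theorems 1 and 2]{petri}, identify the limit cycle as
\begin{equation}
\OI:=\{x\in\X_0:w(x)=0\}.
\end{equation}

\begin{thm}\label{thm:existence}
For any $\alpha\in(0,2)$ and $I\in\Rlp$, the set $\OI$ is a compact hybrid limit cycle of $\HI$. Every maximal solution starting in $\OI$ is $(\frac{2\pi}{b},2)$-periodic with range $\OI$.
\end{thm}

\noindent\textbf{Proof:} The set $\OI$ is the image of $[0,\pi]\times\{-1,1\}$ under the continuous map $(\theta,\sigma)\mapsto(\ell^{-1}(\sigma\varrho(\theta)e^{\mathrm{i}\theta}),\sigma)$, so it is non-empty and compact. By Proposition~\ref{prop:solution}, a maximal solution starting in $\OI$ is complete and stays in $\OI$. Moreover, $(\theta,\sigma)$ is $(\frac{2\pi}{b},2)$-periodic and takes every value in $[0,\pi]\times\{-1,1\}$. \hfill$\blacksquare$

\begin{thm}\label{thm:uniqueness}
For any $\alpha\in(0,2)$ and $I\in\Rlp$, system $\HI$ has no hybrid limit cycle in $\X_0$ other than $\OI$.
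\end{thm}

\noindent\textbf{Proof:} Let $x$ be a $(T,N)$-periodic solution starting in $\X_0$. As $x(T,N)=x(0,0)$, \eqref{eq:solution} gives $bT=\pi N$ and $e^{aT}w_0=w_0$. The first equality and $T+N>0$ imply $T>0$, and the second then implies $w_0=0$. The range of $x$ is thus $\OI$ by Theorem~\ref{thm:existence}. \hfill$\blacksquare$

\subsection{Stability properties of the hybrid limit cycle}\label{sub:stability}

It remains to convert the decay of $w$ into the decay of the distance to $\OI$. The next lemma does so without any reference to solutions.

\begin{lem}\label{lem:distance}
Let $L:=(1+k\pi e^{k\pi})(\sqrt2+R)$. For all $x\in\X_0$,
\begin{equation}
m|x|_{\OI}\leq|w(x)|\leq L|x|_{\OI}.
\end{equation}
\end{lem}

\noindent\textbf{Proof:} Primes indicate the coordinates of a point $x'\in\OI$. If $x'$ is chosen with $(\theta',\sigma')=(\theta,\sigma)$, then $|w(x)|=|\ell(q-q')|\geq m|x-x'|$ by \eqref{eq:norm}. This proves the first inequality.

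Now let $x'\in\OI$ be arbitrary, so that $r'=\varrho(\theta')\in[Re^{-k\pi},R]$. We have $|r-r'|\leq|z-z'|$. Since $|\theta-\theta'|\leq\pi$, and a circular arc of angle at most $\pi$ is at most $\frac{\pi}{2}$ times as long as its chord,
\begin{align*}
r'|\theta-\theta'|&\leq\tfrac{\pi}{2}|r'e^{\mathrm{i}\theta}-z'|\\
&\leq\tfrac{\pi}{2}\big(|r'-r|+|z-z'|\big)\leq\pi|z-z'| .
\end{align*}
The function $\varrho$ is Lipschitz with constant $kR\leq ke^{k\pi}r'$. Hence
\begin{align*}
|w(x)|&\leq|r-r'|+|\varrho(\theta')-\varrho(\theta)|\\
&\leq(1+k\pi e^{k\pi})|z-z'| .
\end{align*}
Lastly, $z-z'=\sigma\ell(q-q')+(\sigma-\sigma')\ell(q')$ with $|\ell(q')|=r'\leq R$, so $|z-z'|\leq(\sqrt2+R)|x-x'|$ by \eqref{eq:norm}. Taking the infimum over $x'\in\OI$ gives the second inequality. \hfill$\blacksquare$

We can now state the main result, which contains \cite[Theorem 3]{petri}.

\begin{thm}\label{thm:stability}
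For any $\alpha\in(0,2)$ and $I\in\Rlp$, let
\[
\gamma:=\frac{\alpha\pi}{2(\pi+b)},\qquad c:=\frac{L}{m}e^{\gamma}.
\]
Every solution $x$ to $\HI$ with $x_0:=x(0,0)\in\X_0$ remains in $\X_0$ and satisfies, for all $(t,j)\in\dom x$,
\begin{equation}\label{eq:main}
c^{-1}|x_0|_{\OI}\leq e^{\gamma(t+j)}|x(t,j)|_{\OI}\leq c\,|x_0|_{\OI}.
\end{equation}
In particular, $\OI$ is uniformly exponentially stable on $\X_0$ with $\kappa(s)=cs$. No rate larger than $\gamma$ is possible in Definition~\ref{def:stab}, whatever the choice of $\kappa$.
\end{thm}

\noindent\textbf{Proof:} Forward invariance is part of Proposition~\ref{prop:polar}. Applying Lemma~\ref{lem:distance} to both sides of $w=e^{at}w_0$ gives
\[
\tfrac{m}{L}e^{at}|x_0|_{\OI}\leq|x(t,j)|_{\OI}\leq\tfrac{L}{m}e^{at}|x_0|_{\OI}.
\]
Since $a=-\gamma(1+\frac{b}{\pi})$, we have by \eqref{eq:solution}
\[
at+\gamma(t+j)=\tfrac{\gamma}{\pi}(\pi j-bt)=\tfrac{\gamma}{\pi}(\theta_0-\theta)\in[-\gamma,\gamma],
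\]
and \eqref{eq:main} follows. The lower bound in \eqref{eq:main}, along a complete solution starting in $\X_0\setminus\OI$, excludes any larger rate. \hfill$\blacksquare$

\section{Numerical illustration}\label{sect:numerical}

We evaluate the formulas above for $\alpha=0.5$ and $I=0.1$, which are the values used in \cite{petri}. The cycle of $\HI$ has period $\frac{2\pi}{b}\approx6.49$, and each spike on it raises the speed from $R-I\approx0.080$ to $R\approx0.180$. Theorem~\ref{thm:stability} holds with $\gamma\approx0.191$ and $c\approx6.30$. From $x_0=(0,1,1)$, the first four swings start with speeds of approximately $1$, $0.544$, $0.342$ and $0.252$. The corresponding values of $w$ are $0.820$, $0.364$, $0.162$ and $0.072$, which decrease by the factor $e^{-k\pi}\approx0.444$ at each swing.

\section{Discussion}\label{sect:discussion}

Compared with \cite[Section V]{petri}, the argument is shortened in three places. First, the timer in \eqref{eq:polar} gives the completeness and uniqueness of solutions from $\X_0$, as well as their jump times. No viability theorem, tangent cone or trigonometric solution formula is required. Second, the identity $w=e^{at}w_0$ replaces both the verification of a candidate periodic solution and the examination of all possible periods. Third, and most importantly, stability reduces to Lemma~\ref{lem:distance}. This removes the construction of a synchronized solution by backward flow, the estimate for the planar error system, the continuity of the time-to-impact function and the $\Kinf$ majorization. The last of these steps is the reason why the gain in \cite{petri} is not shown to be linear.

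The classical return map is recovered by sampling \eqref{eq:polar} at $\theta=0$, which gives $r\mapsto e^{-k\pi}r+I$. This map only describes the state just after the spikes. To deduce Definition~\ref{def:stab} from it, one must still treat the motion before the first spike and between spikes, and relate both to the distance to $\OI$. Because $w$ is defined on all of $\X_0$, these cases need no separate treatment here.

\section{Conclusion}\label{sect:conclusion}

We have given an elementary proof that the linearized underdamped pendulum with spikes of fixed amplitude has a unique hybrid limit cycle in $\X_0$, which is uniformly exponentially stable on this set with a linear gain and an explicit optimal rate. The proof uses the linearity of the flow, which makes the polar angle evolve independently of the radius. It therefore does not cover the nonlinear pendulum or bursts of finite duration, which are also outside the scope of the theorems in \cite{petri}.

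\end{document}
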